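# A Short Convergence Proof for Generalized Conditional Gradient with an Approximate Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Yu, Zhang, Xing and Schuurmans showed that generalized conditional gradient (GCG), run with an $\alpha$-approximate linear oracle, finds an $\alpha$-approximate solution of a norm-regularized problem at rate $O(1/t)$. The usual argument applies smoothness, then convexity, and then needs a separate bound on the iterates. We apply convexity first. The error term then no longer contains the iterate, and the proof reduces to two inequalities and a telescoping sum. For a nonnegative smooth convex loss and a positive regularization weight, we obtain the theorem with an explicit constant independent of $t$, $\alpha$ and the comparison point, without assuming bounded sublevel sets. For zero weight the rate persists, but in general the constant must depend on $\alpha$.

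## 1 Introduction

Low-rank tensors can be learned by solving

$$\min_{\mathcal W}\ f(\mathcal W):=\ell(\mathcal W)+\lambda\,\kappa(\mathcal W),\tag{1}$$

where $\ell\ge0$ is a smooth convex loss, $\lambda>0$, and $\kappa$ is the tensor trace norm. Conditional gradient methods [5] access $\kappa$ through linear optimization over its unit ball. For tensors this subproblem is intractable, but it can be solved up to a factor $\alpha$. The main theorem of Cheng et al. [1, Theorem 1] states that the same factor carries over to (1):

$$f(\mathcal W_t)-\frac{f(\mathcal W)}{\alpha}\le\frac{2C}{t+3}\qquad\text{for all }\mathcal W\text{ and }t\ge1,$$

with $C$ independent of $t$ and $\alpha$. Multiplicative oracles were analyzed earlier by Yu et al. [2] and Bach [3], and the exact oracle by Harchaoui et al. [4], among others.

These analyses, like expository and recent treatments of the Frank–Wolfe method [6, 7, 8], expand the loss along the step actually taken. The remainder is the squared distance from the new atom to the *current iterate*. Since (1) is unconstrained, one must then assume, enforce or prove that the iterates stay bounded.

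We remove this part of the argument by writing the trial point as a convex combination of the comparison point $\mathcal W$ and a small perturbation of $\mathcal W_t$. The oracle makes the perturbation non-ascending to first order. Its size depends only on the distance from the atom to the *comparison point*, which is bounded by the triangle inequality.

The closest precedent for this device is greedy approximation. Jones [9] and Barron [10] expand a squared Hilbert distance around the target, and Donahue et al. [11] extend the analysis to Banach spaces using the modulus of smoothness. Our rearrangement adapts their idea to a general loss, with convexity playing the role of the homogeneity of the norm. Displacements of vertices from a minimizer also appear in [12], for a different algorithm. We are not aware of a previous use of this rearrangement for GCG. The trial coefficient $\kappa(\mathcal W)/\alpha$ is taken from [1] and goes back to [2, 3]. The a priori bound $\ell(\mathbf 0)/\lambda$ and the telescoping weights $t(t+1)$ are standard.

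## 2 Generalized Conditional Gradient

We work in a finite-dimensional real inner product space, such as $\mathbb R^{d_1\times\cdots\times d_K}$. The regularizer $\kappa$ may be any norm or, more generally, any finite sublinear function that is positive away from $\mathbf 0$. Smoothness of the differentiable loss $\ell$ means that, for some $L\ge0$ and all $\mathcal X,\mathcal D$,

$$\ell(\mathcal X+\mathcal D)\le\ell(\mathcal X)+\langle\mathcal D,\nabla\ell(\mathcal X)\rangle+\tfrac L2\|\mathcal D\|^2.\tag{2}$$

After rescaling the norm $\|\cdot\|$, and $L$ with it, we may assume $\|\cdot\|\le\kappa$. The Frobenius and trace norms already satisfy this.

Fix $\alpha\in(0,1]$ and any $\mathcal W_0$. For $t=0,1,\dots$, GCG sets $\eta_t=\frac2{t+2}$ and performs three steps.

1. **Oracle.** Find $\mathcal Z_t$ with
$$\kappa(\mathcal Z_t)\le1,\qquad\langle\mathcal Z_t,-\nabla\ell(\mathcal W_t)\rangle\ge\alpha\max_{\kappa(\mathcal Z)\le1}\langle\mathcal Z,-\nabla\ell(\mathcal W_t)\rangle.\tag{3}$$
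2. **Line search.** Choose $\beta_t$ minimizing $\ell\big((1-\eta_t)\mathcal W_t+\eta_t\beta\mathcal Z_t\big)+\lambda\eta_t\beta$ over $\beta\ge0$.
3. **Local search.** Choose any $\mathcal W_{t+1}$ with $f(\mathcal W_{t+1})\le f\big((1-\eta_t)\mathcal W_t+\eta_t\beta_t\mathcal Z_t\big)$.

The appendix of [1] prints (3) without the minus signs, but its proof uses the descent convention above. For a norm, the two versions differ only by $\mathcal Z_t\mapsto-\mathcal Z_t$. We assume that the minimum in step 2 is attained. For $\ell\geq0$, this is automatic if $\lambda>0$ or if $\ell$ has bounded sublevel sets.

Since $\kappa$ is sublinear, $\kappa(\mathcal Z_t)\le1$ and $\beta_t$ is a minimizer, steps 2 and 3 give, for every $\beta\ge0$,

$$f(\mathcal W_{t+1})\le\ell\big((1-\eta_t)\mathcal W_t+\eta_t\beta\mathcal Z_t\big)+\lambda(1-\eta_t)\kappa(\mathcal W_t)+\lambda\eta_t\beta.\tag{4}$$

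## 3 Convergence Guarantee

**Theorem 1.** *Let $\ell\ge0$ be convex and satisfy (2), and let $\lambda>0$. Then for all $\mathcal W$ and all $t\ge1$, the GCG iterates satisfy*

$$f(\mathcal W_t)-\frac{f(\mathcal W)}\alpha\le\frac C{t+1}\le\frac{2C}{t+3},\qquad C:=\max\Big\{2\ell(\mathbf 0),\ \frac{16L\,\ell(\mathbf 0)^2}{\lambda^2}\Big\}.$$

*Proof.* Let $F:=\ell+\frac\lambda\alpha\kappa$. Since $0\le F\le f/\alpha$, it suffices to bound $e_t:=f(\mathcal W_t)-F(\mathcal W)$. Replacing $\mathcal W$ by $\mathbf 0$ if that lowers $F$, we may assume $F(\mathcal W)\le\ell(\mathbf 0)$. Then $b:=\kappa(\mathcal W)/\alpha\le\ell(\mathbf 0)/\lambda$.

Put $\mathcal D_t:=b\mathcal Z_t-\mathcal W$. Multiplying the second inequality in (3) by $b$ gives $\langle\mathcal D_t,\nabla\ell(\mathcal W_t)\rangle\le0$, and the triangle inequality gives $\|\mathcal D_t\|\le2b$. For $t\ge1$ we have $\eta_t/(1-\eta_t)=2/t$, so

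$$(1-\eta_t)\mathcal W_t+\eta_tb\mathcal Z_t=(1-\eta_t)\big(\mathcal W_t+\tfrac2t\mathcal D_t\big)+\eta_t\mathcal W.\tag{5}$$

Taking $\beta=b$ in (4), we obtain

$$\begin{aligned}
f(\mathcal W_{t+1})&\le(1-\eta_t)\Big[\ell\big(\mathcal W_t+\tfrac2t\mathcal D_t\big)+\lambda\kappa(\mathcal W_t)\Big]+\eta_tF(\mathcal W)&&\text{(convexity, applied to (5))}\\
&\le(1-\eta_t)\Big[f(\mathcal W_t)+\frac{8Lb^2}{t^2}\Big]+\eta_tF(\mathcal W)&&\text{(by (2); the linear term is}\le0).
\end{aligned}$$

Subtract $F(\mathcal W)$ and multiply by $(t+1)(t+2)$:

$$(t+1)(t+2)\,e_{t+1}\le t(t+1)\,e_t+8Lb^2\,\frac{t+1}t\le t(t+1)\,e_t+C.$$

Finally, (4) with $t=0$ and $\beta=0$ gives $2e_1\le2f(\mathcal W_1)\le2\ell(\mathbf 0)\le C$. Summing yields $t(t+1)\,e_t\le Ct$. $\square$

If the iteration instead starts at $t=1$ from an arbitrary $\mathcal W_1$, the same proof applies with $2f(\mathcal W_1)$ in place of $2\ell(\mathbf 0)$ in $C$.

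Positivity of $\lambda$ was used only to bound $b$. Omitting the replacement of $\mathcal W$ by $\mathbf 0$ therefore gives the following version, which includes $\lambda=0$.

**Corollary 2.** *Let $\ell\ge0$ be convex and satisfy (2), and let $\lambda\ge0$. Then for all $\mathcal W$ and all $t\ge1$, the GCG iterates satisfy*

$$f(\mathcal W_t)\le\ell(\mathcal W)+\frac\lambda\alpha\kappa(\mathcal W)+\frac{\max\{2\ell(\mathbf 0),\ 16L\kappa(\mathcal W)^2/\alpha^2\}}{t+1}.$$

## 4 Comparison with Existing Proofs

Nothing in this section is needed for Theorem 1. In its most compressed form, the usual proof applies (2), the oracle inequality and convexity to (4), in that order, and reaches

$$e_{t+1}\le(1-\eta_t)\,e_t+\tfrac L2\eta_t^2\,\|b\mathcal Z_t-\mathcal W_t\|^2.\tag{6}$$

It remains to bound $\sup_t\|\mathcal W_t\|$. For this, [1] assumes bounded sublevel sets and asserts that $f(\mathcal W_t)\le f(\mathcal W_1)$. With a prescribed step size, that inequality can fail.

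**Example 1** (GCG is not monotone). *In $\mathbb R^2$, take $\kappa=\|\cdot\|_2$ and $\ell(\mathbf w)=\|\mathbf w-\mathbf u\|_2^2$ for a unit vector $\mathbf u$. Start at $\mathbf w_0=\mathbf 0$ and omit local search. Let $\lambda=1$ and $\alpha<1$. The oracle may return $\mathbf z_0=\mathbf u$, so that $\mathbf w_1=\mathbf u/2$ is the unique minimizer of $f$. It may next return a unit vector $\mathbf z_1$ with $\langle\mathbf z_1,\mathbf u\rangle=\alpha$. As $\mathbf z_1$ is not parallel to $\mathbf u$, we have $\mathbf w_2=\mathbf u/6+\eta_1\beta_1\mathbf z_1\ne\mathbf w_1$. Hence $f(\mathbf w_2)>f(\mathbf w_1)$.*

The usual proof can be repaired. A second induction, based on (4) with $\beta=0$, shows that $f(\mathcal W_t)\le\ell(\mathbf 0)$ for $t\geq1$, and coercivity of $f$ turns this into a bound on the iterates. The complete argument thus has three parts: the one-step estimate, the bound on the iterates, and the solution of the recurrence.

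Our proof has only the first and the last, and its one-step estimate is no longer than (6). It even covers unbounded iterates, for which (6) gives no uniform remainder. These can occur in Corollary 2 with $\lambda=0$ and a completion loss, because local search may change the unobserved entries arbitrarily. In exchange, we evaluate $\ell$ off the segment from $\mathcal W_t$ to $b\mathcal Z_t$. This is permitted because smoothness is assumed on the whole space, here as in [1].

The constants also differ. The one derived in [1] contains $\kappa(\mathcal W)^2/\alpha^2$, as in Corollary 2, although the theorem there announces independence of $\alpha$. Theorem 1 proves the announced form for every $\lambda>0$. The next example shows that this form is false at $\lambda=0$, even when the sublevel sets are bounded.

**Example 2** (Uniformity in $\alpha$ fails at $\lambda=0$). *Keep $\kappa$, $\ell$ and $\mathbf w_0$ from Example 1, again without local search, and set $\lambda=0$. Let the oracle return a unit vector with $\langle\mathbf z_t,\mathbf u-\mathbf w_t\rangle=\alpha\|\mathbf u-\mathbf w_t\|_2$. The line search gives*

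$$\eta_t\beta_t=\max\{0,\langle\mathbf z_t,\mathbf u-(1-\eta_t)\mathbf w_t\rangle\}\le\alpha(1+\|\mathbf w_t\|_2)+\eta_t\|\mathbf w_t\|_2.$$

*Thus $1+\|\mathbf w_{t+1}\|_2\le(1+\alpha)(1+\|\mathbf w_t\|_2)$, and so $\|\mathbf w_t\|_2\le(1+\alpha)^t-1$. For fixed $t$, letting $\alpha\to0$ gives $f(\mathbf w_t)\to1$, whereas $f(\mathbf u)=0$. A constant independent of $t$ and $\alpha$ would have to satisfy $1\le2C/(t+3)$ for every $t$, which is impossible.*
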